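# The Timing Penalty of Delay-Blind Codes for Misaligned Over-the-Air Computation of Gaussian Sums

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In misaligned over-the-air computation (OAC), the symbols of $M$ devices overlap for only a fraction $d$ of each period. Uncoded transmission with aligned sampling then has $1/d$ times the mean square error (MSE) of its synchronous counterpart. We ask how much of this penalty arbitrary nonlinear codes can remove when the server knows the delays and the devices do not. We assume independent Gaussian data, rectangular pulses, one channel symbol per data symbol, a fixed receiver combiner, and equal signal-to-noise ratios (SNRs). First, for fixed SNR and $d$, the optimal penalty tends to exactly $1/d$ as the number of devices and the packet length grow. This holds for worst-case delays and for independent uniform delays. Second, coding can help a small network. If $M\ge2$, $Md\le1/2$, and the SNR is at least $4/d$, the optimal worst-case penalty in the long-packet limit lies between $\frac12(24Md)^{-\theta_M}$ and $6M/\sqrt d$, where $\theta_M=\frac12-\frac1{2^{M+1}-2}$. The upper bound is attained by a lattice code.

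**INDEX TERMS** Federated learning, over-the-air computation, asynchronous, converse, entropy power inequality, lattice codes.

## I. INTRODUCTION

In each round of federated learning (FL), a parameter server (PS) needs the sum of the updates held by edge devices. Over-the-air computation (OAC) lets a multiple access channel form this sum, provided that the symbols arrive together. If the delays spread over a fraction $1-d$ of the symbol period, only the remaining fraction $d$ shows symbols with a common index. A receiver that uses only this part multiplies its noise power by $1/d$. This paper identifies a regime in which that factor is unavoidable and a regime in which it can be reduced to about its square root.

### A. RELATED WORKS AND MOTIVATIONS

Shao, Gündüz, and Liew [1] formulated misaligned OAC. They introduced whitened matched filtering and sampling (WMFS), a maximum likelihood (ML) estimator, and the aligned-sample estimator just described. In [2], they developed Bayesian estimators. Wang and Guo [3], whose model we adopt, jointly optimized one pre-equalization factor per device and a receiver combiner to minimize the mean square error (MSE) of the ML estimator. Receive filters that need no knowledge of the delays were designed in [4]. These works analyze particular transmitter structures, so they leave open how much a different structure could gain.

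Information-theoretic results cover neighboring problems. Uncoded transmission is optimal for a Gaussian sum over the synchronous channel with matched bandwidth [5]. Verdú [6] studied delays known only to the receiver and showed that, with a common waveform, they do not reduce the two-user capacity region. Compute-and-forward [7] was extended to asynchronous channels in [8], where the receiver decodes combinations of *shifted* codewords. Aggregation needs the *unshifted* sum. We know of no earlier lower bound for this task that covers nonlinear encoders and grows as $d$ decreases.

Our construction uses lattice decoding of sums [5], [7], lattice quantization for sums [9], and hybrid digital-analog transmission [10]. Its new feature is that the intersymbol interference itself is placed on a lattice. Our converses use the entropy power inequality (EPI) [11], the familiar fact that a long sum reveals little about each summand (see, e.g., [12]), and the practice of confronting one code with several channel states (see, e.g., [13]).

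### B. CONTRIBUTIONS

We consider independent Gaussian data, rectangular pulses, one channel symbol per data symbol, and a fixed combiner that gives every device the same SNR $P$. The encoders are arbitrary, except that they do not know their delays. The *timing penalty* is $P$ times the MSE.

- We prove a lower bound for all such codes. For fixed $P$ and $d$, it shows that the optimal penalty tends to $1/d$ as the number of devices $M$ and the packet length $L$ grow. In this limit, uncoded transmission is optimal, and the PS loses nothing by discarding the signal outside the overlap.
- For $Md\le1/2$, $P\ge4/d$, and $L\to\infty$, we construct a code with worst-case penalty at most $6M/\sqrt d$. Scalar pre-equalization has penalty at least $(1-o(1))/d$ as $L,Pd\to\infty$, even with known delays and the best receiver. For fixed $M$, the designs of [1], [2], [3] can therefore be improved by an unbounded factor as $d\to0$.
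- For $P\ge1/d$ and $L\to\infty$, we show that the exponent of $1/d$ in the worst-case penalty is at least $\frac12-\frac1{2^{M+1}-2}$. For four devices, as used in [3], the optimal exponent lies between $7/15$ and $1/2$.

### C. ORGANIZATION

Section II gives the model. Section III treats scalar pre-equalization and large networks. Section IV presents the lattice code and its converse. Section V discusses the bounds, and Section VI concludes. The longer proofs are in the appendices.

### D. NOTATIONS

Logarithms are natural. For a set $\mathcal A$ of devices, $\boldsymbol s_{\mathcal A}=\sum_{m\in\mathcal A}\boldsymbol s_m$, and $\boldsymbol s_+$ is the sum over all devices. The same convention applies to other per-device vectors. The tuple $(\boldsymbol s_m)_{m\in\mathcal A}$ is written $\boldsymbol S_{\mathcal A}$, and $\boldsymbol S$ denotes all the data. The vector $\boldsymbol n$ is independent $\mathcal{CN}(\boldsymbol0,\boldsymbol I)$ noise. Power and MSE are measured per complex coordinate.

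## II. SYSTEM MODEL

### A. FEDERATED LEARNING MODEL

We study one aggregation round. Each of $M\ge2$ devices holds an independent update $\boldsymbol s_m\sim\mathcal{CN}(\boldsymbol0,\boldsymbol I_L)$, and the PS estimates $\boldsymbol s_+$. For example, let the local losses be $\frac12\|\mathbf w-\boldsymbol s_m\|^2$. The excess average loss of a model $\mathbf w$ is $\|M\mathbf w-\boldsymbol s_+\|^2/(2M^2)$, so our MSE bounds also describe the best loss after one round.

### B. MISALIGNED OVER-THE-AIR AGGREGATION

Normalize the symbol period and the noise spectral density to one. After a fixed unit-norm combiner $\boldsymbol f$, the PS observes

$$r(t)=\sum_{m=1}^M\sum_{\ell=1}^L x_m[\ell]\,p(t-\tau_m-\ell)+n(t),\tag{1}$$

where $p$ is the indicator of $[-1,0)$ and $n(t)$ is complex white Gaussian noise. The delays satisfy $\tau_m\in[0,1-d]$, with $0<d<1$. The channel gain $\boldsymbol f^H\boldsymbol h_m$ is absorbed into $\boldsymbol x_m$. With transmit power $P_0$, the constraint is $\mathbb E\|\boldsymbol x_m\|^2\le LP$, where $P=P_0|\boldsymbol f^H\boldsymbol h_m|^2$ is assumed equal for all devices.

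A *delay-blind code* consists of measurable maps $\boldsymbol x_m=\phi_m(\boldsymbol s_m,\Omega)$. The seed $\Omega$ is shared by all terminals and is independent of the data, noise, and delays. The maps may differ across devices and may depend on $M,L,P,d$. The PS knows $\boldsymbol\tau$. Define

$$D(\boldsymbol\tau)=\frac1L\,\mathbb E\big\|\boldsymbol s_+-\mathbb E[\boldsymbol s_+\mid r,\Omega]\big\|^2,\qquad \Gamma=P\,\inf_{\phi}\,\sup_{\boldsymbol\tau}D(\boldsymbol\tau).\tag{2}$$

All entropies and mutual informations below are conditioned on $\Omega$. We use three standard facts.

- **(F1)** Let $r_{\mathcal A}$ be (1) with only the devices in $\mathcal A$ present. Then $\boldsymbol s_{\mathcal A}$ can be estimated from $r_{\mathcal A}$ with MSE at most $D(\boldsymbol\tau)$, because the PS can simulate the other devices.
- **(F2)** If $\boldsymbol s\sim\mathcal{CN}(\boldsymbol0,a\boldsymbol I_L)$ is independent of $\Omega$ and can be estimated from $\boldsymbol y$ with MSE at most $b$, then $I(\boldsymbol s;\boldsymbol y)\ge L\ln(a/b)$.
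- **(F3)** If $\boldsymbol z\in\mathbb C^L$ is a sum of $j$ terms that are independent given $\Omega$, each of power at most $P$, then $I(\boldsymbol z;\boldsymbol z+\sqrt v\,\boldsymbol n)\le L\ln(1+jP/v)$.

### C. WMFS WITH EARLY AND LATE DEVICES

Fix $\delta$ with $0\le2\delta<1-d$. Call a device *early* if $\tau_m\le\delta$ and *late* if $\tau_m\ge1-d-\delta$. Suppose that $\mathcal A$ consists of early devices and a set $\mathcal B$ of late devices. Averaging $r_{\mathcal A}$ over the windows $[\ell-d,\ell)$ and $[\ell-1+\delta,\ell-d-\delta)$ gives, respectively,

$$\boldsymbol y_a=\boldsymbol x_{\mathcal A}+\boldsymbol n_a\in\mathbb C^L,\qquad \boldsymbol y_b=\boldsymbol E\boldsymbol x_{\mathcal A}+\boldsymbol\Delta\boldsymbol x_{\mathcal B}+\boldsymbol n_b\in\mathbb C^{L+1}.\tag{3}$$

Here $\boldsymbol E\boldsymbol x=(\boldsymbol x,0)$ and $\boldsymbol\Delta\boldsymbol x=(0,\boldsymbol x)-(\boldsymbol x,0)$. The noises are white and independent, with powers $1/d$ and $1/(1-d-2\delta)$. For $\delta=0$, these are the WMFS samples, which form a sufficient statistic.

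The matrix $\boldsymbol\Delta\boldsymbol\Delta^T$ is the Laplacian of a path. Its eigenvalues are

$$4\sin^2\frac{\pi i}{2(L+1)}\in\Big[\frac{4i^2}{(L+1)^2},\,4\Big],\qquad i=0,\dots,L,\tag{4}$$

and $\det(\boldsymbol\Delta^T\boldsymbol\Delta)=L+1$.

The formula for $\boldsymbol y_a$ holds for all admissible delays. Sending $\boldsymbol x_m=\sqrt P\boldsymbol s_m$ and outputting $\boldsymbol y_a/\sqrt P$ gives MSE $1/(Pd)$ [1]. Hence $\Gamma\le1/d$.

## III. AGGREGATION PERFORMANCE ANALYSIS

We first bound the transmitter structure of [1], [2], [3]. Since [3] adapts its factors to the delays, we allow this here.

*Lemma 1:* Let $\tau_1=0$, $\tau_M=1-d$, and $\boldsymbol x_m=K_m\boldsymbol s_m$, where the gains may depend on $\boldsymbol\tau$ and satisfy $|K_m|^2\le P$. Every receiver has MSE at least

$$\frac1{Pd}\Big(1-\frac1L-\frac{\pi}{\sqrt{8Pd}}\Big).\tag{5}$$

*Proof:* See Appendix A.

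For nonlinear codes, we separate useful information from wasted information. Suppose that the random encoders $\phi_m(\cdot,\Omega)$ are exchangeable. For $|\mathcal A|=j$ and $\boldsymbol y=\boldsymbol x_{\mathcal A}+\sqrt v\,\boldsymbol n$, define

$$U(j,v)=\tfrac1LI(\boldsymbol s_{\mathcal A};\boldsymbol y),\qquad W(j,v)=\tfrac1LI(\boldsymbol S_{\mathcal A};\boldsymbol y\mid\boldsymbol s_{\mathcal A}),$$

$$C(j,v)=U(j,v)+W(j,v)=\tfrac1LI(\boldsymbol S_{\mathcal A};\boldsymbol y)\le\ln(1+jP/v).\tag{6}$$

By exchangeability, these quantities do not depend on the choice of $\mathcal A$.

*Lemma 2:* The function $W(j,v)$ is nondecreasing in $j$ and nonincreasing in $v$. For positive integers $q,j$ with $qj\le M$, we have $U(qj,qv)\le U(j,v)$.

*Proof:* See Appendix B.

*Theorem 1:* Let $J\ge2$ and $k\ge1/(Pd)$ be integers, and set $q=\lceil2J^2/d\rceil+1$ and $M_0=Jqk$. Fix a list of $M$ delays, of which at least $M_0$ are early and at least $M_0$ are late. Assign them to the devices by a uniformly random permutation. Then every delay-blind code satisfies

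$$\mathbb E_{\boldsymbol\tau}D(\boldsymbol\tau)\ge\frac{e^{-\eta}}{Pd},\qquad \eta=\frac6J\ln\frac{2J}d+\frac1L\ln\frac3d+\frac2{kPd}+6M_0P\delta.\tag{7}$$

*Proof:* See Appendix C.

The code may even be designed for the given list of delays. Only their assignment must be unknown.

The proof lets a fraction $1/J$ of the devices be late. Their interference $\boldsymbol\Delta\boldsymbol x_{\mathcal B}$ masks $\boldsymbol y_b$ unless it has fine structure, as a lattice does. Lemma 2 shows that any information gained from such structure is paid for by wasted information in $\boldsymbol y_a$. The gain and the waste cancel up to the error terms in (7), which yields the sharp constant.

*Corollary 1:*

(a) Along any sequence of parameters with

$$\frac{\min\{1,Pd\}\,Md}{\ln^3(2/d)}\to\infty\quad\text{and}\quad\frac L{\ln(2/d)}\to\infty,\tag{8}$$

we have $d\,\Gamma\to1$. No upper limit on $P$ or $L$ is needed.

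(b) Fix $P$ and $d$. Let the delays be i.i.d. from a fixed distribution on $[0,1-d]$ whose support contains both endpoints. Then $\inf_\phi\mathbb E_{\boldsymbol\tau}D(\boldsymbol\tau)\to1/(Pd)$ as $M,L\to\infty$.

*Proof:* The aligned-sample estimator gives both upper bounds.

For (a), denote the first ratio in (8) by $a^5$. Take $\delta=0$, $J=\lceil a\ln(2/d)\rceil$, and $k=\lceil a/\min\{1,Pd\}\rceil$. Then $\eta\to0$ and $M_0\le3J^3k/d=O(M/a)$. Eventually $2M_0\le M$, so a list as in Theorem 1 exists. The worst-case MSE is at least its average over permutations.

For (b), fix $\epsilon>0$. Choose $J$ and $k$ large and then $\delta>0$ small, so that $\eta\le\epsilon$ for large $L$. With probability tending to one, at least $M_0$ devices are early and at least $M_0$ are late. Given the sorted delays, their assignment is uniform. Apply Theorem 1 and let $\epsilon\to0$. ∎

*Remark 1:* For fixed $P$ and $d$, Corollary 1 extends to unequal SNRs $P_m\ge P$ if, for each $\epsilon>0$, the number of devices with $P_m\le(1+\epsilon)P$ tends to infinity. Apply (F1) to those stragglers.

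## IV. JOINT DESIGN OF LATTICE PRECODER AND RECEIVER

### A. LATTICE-BASED METHOD

We arrange for each device's signal to jump by a dithered lattice point in the middle of every pair of symbols. Whichever devices have already jumped, their total jump is again a dithered lattice point, which the PS can decode and remove. The remaining signal is constant over the pair and can be averaged for about one whole period.

Let $\boldsymbol u_m,\boldsymbol w_m\in\mathbb C^{\lfloor L/2\rfloor}$ be $\gamma$ times the odd and even entries of $\boldsymbol s_m$. If $L$ is odd, the last entry is not sent. Let $Q_1,Q_2$ be nearest-point quantizers for two scaled copies $\sigma_1\Lambda,\sigma_2\Lambda$ of a lattice. Let $\boldsymbol t_m,\boldsymbol t'_m$ be independent dithers, uniform on the respective Voronoi cells and included in $\Omega$. Device $m$ computes

$$\begin{aligned}\boldsymbol c_m&=Q_1(\boldsymbol w_m+\boldsymbol t_m)-\boldsymbol t_m=\boldsymbol w_m+\boldsymbol e_m,\\ \boldsymbol g_m&=Q_2(\boldsymbol u_m+\boldsymbol t'_m)-\boldsymbol t'_m=\boldsymbol u_m+\boldsymbol e'_m,\\ \boldsymbol a_m&=\boldsymbol g_m-\beta\boldsymbol e_m,\end{aligned}\tag{9}$$

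where $\boldsymbol e_m,\boldsymbol e'_m$ are the quantization errors. It sends $\boldsymbol a_m-\boldsymbol c_m$ in the odd slots and $\boldsymbol a_m+\boldsymbol c_m$ in the even slots.

*Theorem 2:* Let $Md\le1/2$, $P>2/d$, and $\nu=1/(1-Md)$. With suitable lattices and parameters, the code (9) gives

$$\limsup_{L\to\infty}\Gamma\le\frac{M\big(\sqrt{2\nu/d}+\nu\big)}{1-2/(Pd)}.\tag{10}$$

*Proof:* See Appendix D.

### B. CONVERSE FOR ANY NUMBER OF DEVICES

*Theorem 3:* Let $Pd\ge1$. For every $L$ and every integer $J$ with $2\le J\le M$,

$$\Gamma\ge\frac12\big(24J\,d^{\,1-1/L}\big)^{-\theta_J},\qquad\theta_J=\frac{2^{J-1}-1}{2^J-1}=\frac12-\frac1{2^{J+1}-2}.\tag{11}$$

*Proof:* See Appendix E.

*Corollary 2:* If $Md\le1/2$ and $P\ge4/d$, then

$$\tfrac12(24Md)^{-\theta_M}\le\liminf_{L\to\infty}\Gamma\le\limsup_{L\to\infty}\Gamma\le\frac{6M}{\sqrt d}.\tag{12}$$

If also $d\to0$ and $M\to\infty$ with $\ln M=o(\ln(1/d))$, both limits equal $d^{-1/2+o(1)}$.

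*Proof:* Take $J=M$ in (11), and use $\nu\le2$ and $d\le1/4$ in (10). ∎

## V. NUMERICAL EXAMPLES AND DISCUSSIONS

Table 1 evaluates Lemma 1 and Theorem 2.

**TABLE 1.** Worst-case timing penalty for $M=4$, as $L\to\infty$ and then $P\to\infty$.

| Overlap $d$ | Best scalar pre-equalization | Bound (10) | Guaranteed gain |
|---|---|---|---|
| $10^{-1}$ | 10 | 29.8 | none |
| $10^{-2}$ | 100 | 61.9 | 2.0 dB |
| $10^{-3}$ | 1000 | 183.3 | 7.3 dB |
| $10^{-4}$ | 10000 | 569.8 | 12.4 dB |

The gain appears under severe misalignment. The factor $M$ in (10) arises because quantization errors accumulate over devices. By Corollary 1, no other delay-blind construction can keep a gain as $M\to\infty$.

Our bounds do not determine the optimum at the operating point $M=4$, $d=0.1$ of [3]. They also leave open the exact exponent for fixed $M$, and the network size at which coding stops helping. At high SNR, that size lies between order $d^{-1/2}$ and order $d^{-1}\ln^3(2/d)$. Theorems 1 and 3 do not cover encoders that know their own delays, or receivers that process several antenna outputs jointly in place of a fixed combiner.

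## VI. CONCLUSION

We bounded the performance of all delay-blind codes for misaligned OAC of independent Gaussian data, with rectangular pulses, matched bandwidth, and equal SNRs. With many devices and long packets, the factor $1/d$ paid by the simplest estimator is asymptotically exact. With few devices, long packets, and high SNR, lattice precoding reduces it to order $M/\sqrt d$. The exponent $1/2$ is optimal up to a term exponentially small in $M$.

## APPENDIX A
## PROOF OF LEMMA 1

If $K_1K_M=0$, the MSE is at least one, which exceeds (5). Otherwise, set $\alpha=|K_1|^{-2}+|K_M|^{-2}\ge2/P$.

For $1\le\ell<L$, consider the data vector with $s_M[\ell]=1/K_M$, $s_1[\ell+1]=-1/K_1$, and all other entries zero. These $L-1$ vectors are orthogonal and have squared norm $\alpha$. Reveal to the PS the component of $\boldsymbol S$ orthogonal to their span. The remaining coefficients form an independent vector $\boldsymbol z\sim\mathcal{CN}(\boldsymbol0,\boldsymbol I/\alpha)$.

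The $\ell$-th vector produces the waveform $\mathbf 1_{[\ell-d,\ell)}-\mathbf 1_{[\ell+1-d,\ell+1)}$. The Gram matrix of these waveforms is $d\boldsymbol G$, where $\boldsymbol G$ is tridiagonal with entries $-1,2,-1$ and eigenvalues $\mu_i=4\sin^2\frac{\pi i}{2L}\ge4i^2/L^2$. The posterior covariance of $\boldsymbol z$ is thus $\boldsymbol\Sigma=(\alpha\boldsymbol I+d\boldsymbol G)^{-1}$. A Neumann series about the diagonal shows that its entries are nonnegative.

The unknown part of $\boldsymbol s_+$ is $\boldsymbol B\boldsymbol z$, where $\boldsymbol B^H\boldsymbol B$ is tridiagonal. Its diagonal entries equal $\alpha$, and its adjacent entries have modulus $|K_1K_M|^{-1}\le\alpha/2$. Therefore, with $c=2/(Pd)$,

$$L\cdot\mathrm{MSE}\ge\operatorname{Tr}(\boldsymbol B^H\boldsymbol B\boldsymbol\Sigma)\ge\frac\alpha2\operatorname{Tr}(\boldsymbol G\boldsymbol\Sigma)=\sum_{i=1}^{L-1}\frac{\alpha\mu_i/2}{\alpha+d\mu_i}\ge\frac1{Pd}\sum_{i=1}^{L-1}\Big(1-\frac c{c+\mu_i}\Big).$$

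The last step uses monotonicity in $\alpha$. Finally,

$$\sum_{i=1}^{L-1}\frac c{c+\mu_i}\le\int_0^\infty\frac{c\,\mathrm dx}{c+4x^2/L^2}=\frac{\pi L}{\sqrt{8Pd}},$$

which gives (5). ∎

## APPENDIX B
## PROOF OF LEMMA 2

We have $LW(j,v)=h(\boldsymbol y\mid\boldsymbol s_{\mathcal A})-h(\sqrt v\,\boldsymbol n)$. Conditioning further on one device's data turns this expression into $LW(j-1,v)$ and cannot increase it. Monotonicity in $v$ follows from data processing.

For the last claim, split a set $\mathcal A$ of size $qj$ into blocks $\mathcal A_1,\dots,\mathcal A_q$ of size $j$. Let $\boldsymbol y_i=\boldsymbol x_{\mathcal A_i}+\sqrt v\,\boldsymbol n_i$, with independent noises. Their sum is $\boldsymbol x_{\mathcal A}$ plus white noise of power $qv$.

For independent vectors in $\mathbb C^L$ with finite entropies, the EPI [11] states that $e^{h(\sum_i\boldsymbol z_i)/L}\ge\sum_ie^{h(\boldsymbol z_i)/L}$. By the arithmetic-geometric mean inequality, $h(\sum_i\boldsymbol z_i)\ge L\ln q+\frac1q\sum_ih(\boldsymbol z_i)$.

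The block sums $\boldsymbol s_{\mathcal A_i}$ are independent given $\boldsymbol y_1,\dots,\boldsymbol y_q$ and $\Omega$. Applying the inequality conditionally and averaging gives

$$h\Big(\boldsymbol s_{\mathcal A}\,\Big|\sum_i\boldsymbol y_i\Big)\ge h(\boldsymbol s_{\mathcal A}\mid\boldsymbol y_1,\dots,\boldsymbol y_q)\ge L\ln q+h(\boldsymbol s_{\mathcal A_1}\mid\boldsymbol y_1).$$

Subtract this from $h(\boldsymbol s_{\mathcal A})=L\ln q+h(\boldsymbol s_{\mathcal A_1})$. ∎

## APPENDIX C
## PROOF OF THEOREM 1

Relabel the devices by their positions in the list of delays, and include the permutation in $\Omega$. The delays are now fixed and the encoders are exchangeable. The MSE is $D=\mathbb E_{\boldsymbol\tau}D(\boldsymbol\tau)$, and (F1) holds with this $D$. We may assume $D\le1/(Pd)\le k$, since otherwise (7) is immediate. Set

$$\xi=2M_0P\delta,\qquad\lambda=\ln(2J/d)\ge\ln4.$$

**Step 1: Reduction to (3).** Let $\mathcal A$ contain at most $M_0$ devices, each early or late. Every pulse spends time $2\delta$ outside the windows of (3). The codewords are independent given $\Omega$, so the signal outside those windows, centered given $\Omega$, has mean energy at most $L\xi$.

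By the Gaussian entropy bound and $\ln(1+x)\le x$, that part of $r_{\mathcal A}$ carries at most $L\xi$ nats about $\boldsymbol S_{\mathcal A}$. Its noise is independent of the noises in (3). Hence every function $\boldsymbol v$ of $\boldsymbol S_{\mathcal A}$ satisfies

$$I(\boldsymbol v;r_{\mathcal A})\le I(\boldsymbol v;\boldsymbol y_a,\boldsymbol y_b)+L\xi.\tag{13}$$

If all devices in $\mathcal A$ are early, (3) is equivalent to $\boldsymbol x_{\mathcal A}$ plus white noise of power $1/(1-2\delta)\ge1$. In that case,

$$I(\boldsymbol v;r_{\mathcal A})\le I(\boldsymbol v;\boldsymbol x_{\mathcal A}+\sqrt v\,\boldsymbol n)+L\xi,\qquad0<v\le1.\tag{14}$$

**Step 2: Two consequences of a small MSE.** Apply (F1), (F2), and (14) to $M_0$ early devices. This gives $U(M_0,1/J)\ge\ln(M_0/D)-\xi$. By (6),

$$W(M_0,1/J)\le\ln(D/M_0+JPD)+\xi\le\lambda+\xi.\tag{15}$$

Next, let $\mathcal A$ consist of $qk$ early devices, split into blocks $\mathcal A_1,\dots,\mathcal A_q$ of size $k$. Put $\hat{\boldsymbol s}=\mathbb E[\boldsymbol s_{\mathcal A}\mid r_{\mathcal A},\Omega]$ and $\boldsymbol e=\boldsymbol s_{\mathcal A}-\hat{\boldsymbol s}$. Orthogonality gives $\sum_i\mathbb E[\boldsymbol s_{\mathcal A_i}^H\boldsymbol e]=\mathbb E\|\boldsymbol e\|^2\ge0$. Some term therefore has nonnegative real part. For that $i$,

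$$\mathbb E\|\boldsymbol s_{\mathcal A\setminus\mathcal A_i}-\hat{\boldsymbol s}\|^2=\mathbb E\|\boldsymbol e-\boldsymbol s_{\mathcal A_i}\|^2\le L(D+k).$$

The chain rule, (14), and (F2) now give

$$C(qk,\tfrac18)-C(k,\tfrac18)=\tfrac1LI\big(\boldsymbol S_{\mathcal A\setminus\mathcal A_i};\boldsymbol x_{\mathcal A}+\boldsymbol n/\sqrt8\big)\ge\ln\frac{(q-1)k}{k+D}-\xi.\tag{16}$$

**Step 3: A small late group.** From now on, $\mathcal A$ consists of $(J-1)qk$ early devices and a set $\mathcal B$ of $qk$ late devices. Reduce the power of $\boldsymbol n_b$ to one, which can only increase the information in (3). By (F1), (F2), and (13),

$$\ln\frac{M_0}D\le U(M_0,1/d)+\frac1LI(\boldsymbol s_{\mathcal A};\boldsymbol y_b\mid\boldsymbol y_a)+\xi.\tag{17}$$

Split $\boldsymbol n_a=\boldsymbol n'+\boldsymbol n''$ into independent white Gaussian parts with powers $1/J$ and $1/d-1/J$. Define

$$\boldsymbol y'=\boldsymbol x_{\mathcal A}+\boldsymbol n',\qquad\boldsymbol z'=\boldsymbol\Delta\boldsymbol x_{\mathcal B}+\boldsymbol n_b-\boldsymbol E\boldsymbol n',\qquad\boldsymbol z=\boldsymbol y_b-\boldsymbol E\boldsymbol y_a=\boldsymbol z'-\boldsymbol E\boldsymbol n''.$$

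We have $\boldsymbol y_a=\boldsymbol y'+\boldsymbol n''$, and $\boldsymbol n''$ is independent of $(\boldsymbol z',\boldsymbol s_{\mathcal A},\boldsymbol y')$. Thus

$$\begin{aligned}I(\boldsymbol s_{\mathcal A};\boldsymbol y_b\mid\boldsymbol y_a)&=h(\boldsymbol z\mid\boldsymbol y_a)-h(\boldsymbol z\mid\boldsymbol s_{\mathcal A},\boldsymbol y_a)\\&\le h(\boldsymbol z)-h(\boldsymbol z\mid\boldsymbol s_{\mathcal A},\boldsymbol y',\boldsymbol n'')\\&=I(\boldsymbol z';\boldsymbol s_{\mathcal A},\boldsymbol y')+\big[h(\boldsymbol z)-h(\boldsymbol z')\big].\end{aligned}\tag{18}$$

Step 4 bounds the first term. Steps 5 and 6 bound the second.

**Step 4: The late group is nearly invisible in the sum.** Split $\mathcal A$ into $J$ groups of size $qk$, the first being $\mathcal B$. The pair $(\boldsymbol s_{\mathcal A},\boldsymbol y')$ does not involve the delays, so by exchangeability it carries the same information about each group. Let $\mathcal A'$ be the union of the first $J-1$ groups. Their data are independent, so

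$$(J-1)\,I(\boldsymbol S_{\mathcal B};\boldsymbol s_{\mathcal A},\boldsymbol y')\le I(\boldsymbol S_{\mathcal A'};\boldsymbol s_{\mathcal A},\boldsymbol y')\le L\ln J+LW(M_0,1/J).$$

Here we used $I(\boldsymbol S_{\mathcal A'};\boldsymbol s_{\mathcal A})=L\ln J$. Moreover,

$$I(\boldsymbol z';\boldsymbol s_{\mathcal A},\boldsymbol y'\mid\boldsymbol S_{\mathcal B})\le h(\boldsymbol n_b-\boldsymbol E\boldsymbol n')-h(\boldsymbol n_b)=L\ln(1+1/J).$$

Combining these bounds by the chain rule, and using (15) and $J-1\ge J/2$, gives

$$\frac1LI(\boldsymbol z';\boldsymbol s_{\mathcal A},\boldsymbol y')\le\frac{4\lambda+1}J+\xi.\tag{19}$$

**Step 5: Removing the difference operator.** For $\boldsymbol g\sim\mathcal{CN}(\boldsymbol0,\boldsymbol\Sigma)$ independent of $\boldsymbol v$, write

$$R(\boldsymbol v;\boldsymbol\Sigma)=h(\boldsymbol v+\boldsymbol g)-h(\boldsymbol v)=I(\boldsymbol g;\boldsymbol v+\boldsymbol g).$$

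This is nondecreasing in $\boldsymbol\Sigma$ in the positive semidefinite order. For independent $\boldsymbol v_1,\boldsymbol v_2,\boldsymbol v_3$,

$$R(\boldsymbol\Delta\boldsymbol v_1+\boldsymbol v_2+\boldsymbol v_3;\ \boldsymbol\Delta\boldsymbol\Sigma_1\boldsymbol\Delta^T+\boldsymbol\Sigma_2)\le R(\boldsymbol v_1;\boldsymbol\Sigma_1)+R(\boldsymbol v_2;\boldsymbol\Sigma_2).\tag{20}$$

Indeed, take independent $\boldsymbol g_i\sim\mathcal{CN}(\boldsymbol0,\boldsymbol\Sigma_i)$. Data processing bounds the left side by $I(\boldsymbol g_1,\boldsymbol g_2;\boldsymbol v_1+\boldsymbol g_1,\boldsymbol v_2+\boldsymbol g_2)$, which equals the right side.

The noise in $\boldsymbol z'$ has covariance at least $\boldsymbol I$, and $\boldsymbol I\succeq\boldsymbol\Delta\boldsymbol\Delta^T/8+\boldsymbol I/2$ by (4). Given $\Omega$, the vector $\boldsymbol z'$ therefore has the law of $\boldsymbol\Delta\boldsymbol v_1+\boldsymbol v_2+\boldsymbol v_3$ with independent terms, where

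$$\boldsymbol v_1=\boldsymbol x_{\mathcal B}+\boldsymbol n/\sqrt8,\qquad\boldsymbol v_2\sim\mathcal{CN}(\boldsymbol0,\boldsymbol I/2),$$

and $\boldsymbol v_3$ is Gaussian.

Let $\boldsymbol\Pi$ project onto the eigenvectors in (4) with $i<(L+1)/J$. Its rank is at most $L/J+1$. The other eigenvalues are at least $4/J^2$, and $q-1\ge2J^2/d$. Hence

$$\operatorname{Cov}(\boldsymbol E\boldsymbol n'')\preceq\frac1d\boldsymbol I\preceq\frac{q-1}8\boldsymbol\Delta\boldsymbol\Delta^T+\frac1d\boldsymbol\Pi.$$

Apply (20) with $\boldsymbol\Sigma_1=\frac{q-1}8\boldsymbol I$ and $\boldsymbol\Sigma_2=\boldsymbol\Pi/d$. Since $R(\boldsymbol v_2;\boldsymbol\Sigma_2)=\operatorname{rank}(\boldsymbol\Pi)\ln(1+2/d)$, we obtain

$$\frac{h(\boldsymbol z)-h(\boldsymbol z')}L\le C(qk,\tfrac q8)-C(qk,\tfrac18)+\ln q+\Big(\frac1J+\frac1L\Big)\ln\frac3d.\tag{21}$$

**Step 6: Gain and waste cancel.** Since $q/8\ge1/d$ and $qk\le M_0$, Lemma 2 gives

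$$C(qk,\tfrac q8)=U(qk,\tfrac q8)+W(qk,\tfrac q8)\le C(k,\tfrac18)+W(M_0,1/d).$$

Substitute this and (16) into (21):

$$\frac{h(\boldsymbol z)-h(\boldsymbol z')}L\le W(M_0,1/d)+\frac1{q-1}+\frac Dk+\xi+\frac\lambda J+\frac1L\ln\frac3d.\tag{22}$$

Now combine (17), (18), (19), and (22). The terms $U(M_0,1/d)$ and $W(M_0,1/d)$ add up to

$$C(M_0,1/d)\le\ln(1+M_0Pd)\le\ln(M_0Pd)+\frac1{kPd}.$$

Also, $D/k\le1/(kPd)$ and $\frac1{q-1}+\frac1J\le\frac5{4J}\le\frac\lambda J$. Therefore,

$$\ln\frac{M_0}D\le\ln(M_0Pd)+\frac{6\lambda}J+\frac1L\ln\frac3d+\frac2{kPd}+3\xi,$$

which is (7). ∎

## APPENDIX D
## PROOF OF THEOREM 2

We use the following consequence of [14, Thms. 2 and 3]. There are lattices $\Lambda\subset\mathbb C^{L'}\cong\mathbb R^{2L'}$, scaled so that a uniform vector on the Voronoi cell $\mathcal V$ has power one, with this property. Let $\boldsymbol z$ be a fixed real linear combination of a white Gaussian vector and finitely many uniform vectors on $\mathcal V$, all independent. If its power is less than $\sigma^2$, then $\Pr(\boldsymbol z\in\sigma\mathcal V)\to1$ as $L'\to\infty$.

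Take $L'=\lfloor L/2\rfloor$. By the dithering lemma [15, Lemma 1], the errors $\boldsymbol e_m,\boldsymbol e'_m$ in (9) are uniform on $\sigma_1\mathcal V,\sigma_2\mathcal V$. They are independent of each other and of the data. Choose positive parameters with

$$2\gamma^2=P-\frac2d,\qquad\beta^2=\frac{\sqrt{2\nu d}}M,\qquad\sigma_1^2>\frac1{2d},\qquad\sigma_2^2>M\beta^2\sigma_1^2+\nu,\tag{23}$$

where both inequalities are close to equality.

**Power.** Averaged over a pair of slots, the transmit power is $2\gamma^2+\sigma_2^2+(1+\beta^2)\sigma_1^2$. We have $d\le1/4$, $\nu\le2$, and $\beta^2\le1/2$. At equality in (23),

$$\sigma_2^2=\sqrt{\nu/(2d)}+\nu\le\frac1d,\qquad(1+\beta^2)\sigma_1^2\le\frac3{4d}.$$

The power constraint thus holds near equality.

**Removing the jumps.** Cut the interval $[2i-1-d,2i)$ at the $M$ instants $2i-1+\tau_m$. The first and last pieces have length at least $d$. Discard all pieces shorter than $d$. The remaining length is at least $1+d-(M-1)d\ge1/\nu$.

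On a given piece, let $\mathcal B$ be the set of devices that have switched to symbol $2i$. Averaging over that piece for each $i$ yields

$$\boldsymbol a_+-\boldsymbol c_++2\boldsymbol c_{\mathcal B}$$

plus white Gaussian noise whose power is the reciprocal of the piece's length. The first piece has $\mathcal B=\emptyset$. Subtracting its sample leaves $2\boldsymbol c_{\mathcal B}$ in noise of power at most $2/d<4\sigma_1^2$.

Since $2\boldsymbol c_{\mathcal B}+2\boldsymbol t_{\mathcal B}\in2\sigma_1\Lambda$, the PS decodes each of these at most $M$ vectors with probability tending to one. The convergence is uniform in $\boldsymbol\tau$, because $\mathcal V$ is convex and contains zero. The last piece gives $\boldsymbol c_+$.

**Recovering the sums.** The PS removes $2\boldsymbol c_{\mathcal B}-\boldsymbol c_+$ from each retained sample and averages with weights proportional to length. This gives $\boldsymbol a_+$ in white Gaussian noise of power at most $\nu$. After adding independent noise if necessary, it holds

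$$\boldsymbol a_++\bar{\boldsymbol n}=\boldsymbol g_++(\bar{\boldsymbol n}-\beta\boldsymbol e_+),$$

where $\bar{\boldsymbol n}$ has power exactly $\nu$. Since $\boldsymbol g_++\boldsymbol t'_+\in\sigma_2\Lambda$, condition (23) lets the PS decode $\boldsymbol g_+$ with probability tending to one. It then knows

$$\boldsymbol g_+=\boldsymbol u_++\boldsymbol e'_+\qquad\text{and}\qquad\boldsymbol c_++\frac{\bar{\boldsymbol n}-\beta\boldsymbol e_+}\beta=\boldsymbol w_++\frac{\bar{\boldsymbol n}}\beta.$$

It divides both by $\gamma$, interleaves them, and projects the result onto the ball of radius $\sqrt{2ML}$.

**Error.** Declare a failure if some lattice decoding is wrong or $\|\boldsymbol s_+\|^2>2ML$. Its probability $p_L$ tends to zero uniformly in $\boldsymbol\tau$. The squared error never exceeds $2\|\boldsymbol s_+\|^2+4ML$, so by the Cauchy-Schwarz inequality failures contribute $O(M\sqrt{p_L})$ to the MSE. Without a failure, the projection does not increase the error. An unsent last entry, estimated by zero, adds at most $M/L$. Hence

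$$\limsup_{L\to\infty}\,\sup_{\boldsymbol\tau}D(\boldsymbol\tau)\le\frac{M\sigma_2^2+\nu/\beta^2}{2\gamma^2}.$$

As (23) approaches equality, the numerator tends to $M\sqrt{2\nu/d}+M\nu$. This proves (10). ∎

## APPENDIX E
## PROOF OF THEOREM 3

Fix a code and let $D=\sup_{\boldsymbol\tau}D(\boldsymbol\tau)$. By (F1), we may keep only devices $1,\dots,J$. Take $\delta=0$. For each $\mathcal B\subseteq\{1,\dots,J-1\}$, let

$$\boldsymbol y^{\mathcal B}=\boldsymbol E\boldsymbol x_++\boldsymbol\Delta\boldsymbol x_{\mathcal B}+\boldsymbol n^{\mathcal B},$$

with independent white noises of power one. This is a less noisy version of $\boldsymbol y_b$ for the late set $\mathcal B$. For $0\le j\le J-1$, put $\Theta_j=(\boldsymbol s_+,\boldsymbol s_1,\dots,\boldsymbol s_j)$, and define

$$I_j=\frac\epsilon L\sum_{\mathcal B}I(\boldsymbol S;\boldsymbol y^{\mathcal B}\mid\Theta_j),\qquad\epsilon=2^{1-J}.$$

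**Upper bound on $I_0$.** By (F3) and $Pd\ge1$, the vector $\boldsymbol y_a$ carries at most $L\ln(2JPd)$ nats about $\boldsymbol S$. The first $L$ entries of $\boldsymbol y^{\mathcal B}$ add at most $L\ln(2JP)$.

The sum of the entries of $\boldsymbol y^{\mathcal B}$ minus the sum of the entries of $\boldsymbol y_a$ is pure noise, of variance $L+1+L/d\le3^L/d$. The last entry of $\boldsymbol y^{\mathcal B}$ therefore adds at most $\ln(3^L/d)$ nats.

By (F2), $I(\boldsymbol s_+;\boldsymbol y_a,\boldsymbol y^{\mathcal B})\ge L\ln(J/D)$. Subtracting this from the total gives

$$\tfrac1LI(\boldsymbol S;\boldsymbol y^{\mathcal B}\mid\boldsymbol s_+)\le\tfrac1LI(\boldsymbol S;\boldsymbol y_a,\boldsymbol y^{\mathcal B}\mid\boldsymbol s_+)\le\ln(2PD)+\ln\big(6JPd^{1-1/L}\big).$$

For $\mathcal B=\emptyset$, the vector $\boldsymbol y^{\emptyset}$ alone is equivalent to the whole waveform at $\boldsymbol\tau=\boldsymbol0$. In this case (F2) and (F3) bound the left side by $\ln(2PD)$. Averaging over $\mathcal B$,

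$$I_0\le\ln(2PD)+(1-\epsilon)\ln\big(6JPd^{1-1/L}\big).\tag{24}$$

**A single late device.** By (F1) and (F2), $I(\boldsymbol s_j;\boldsymbol x_j+\boldsymbol n)\ge L\ln(1/D)$. Let $\boldsymbol z_j=\boldsymbol\Delta\boldsymbol x_j+\sqrt2\,\boldsymbol n$. Applying the pseudoinverse of $\boldsymbol\Delta$ gives $\boldsymbol x_j+\boldsymbol g$, where $\boldsymbol g$ is Gaussian with covariance $2(\boldsymbol\Delta^T\boldsymbol\Delta)^{-1}$. This covariance is at least $\boldsymbol I/2$ and has determinant at most $2^L$. Thus

$$I(\boldsymbol s_j;\boldsymbol z_j)\ge h(\boldsymbol x_j+\boldsymbol g)-h(\boldsymbol g)\ge I\big(\boldsymbol s_j;\boldsymbol x_j+\boldsymbol n/\sqrt2\big)-L\ln4\ge L\ln\frac1{4D}.$$

For $1\le j\le J-1$, we have $I(\boldsymbol s_j;\Theta_{j-1})=L\ln\frac{J-j+1}{J-j}\le L\ln2$. It follows that

$$I(\boldsymbol s_j;\boldsymbol z_j\mid\Theta_{j-1})\ge I(\boldsymbol s_j;\boldsymbol z_j)-I(\boldsymbol s_j;\Theta_{j-1})\ge L\ln\frac1{8D}.\tag{25}$$

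**Lower bound on $I_0$.** Pair each $\mathcal B\not\ni j$ with $\mathcal B'=\mathcal B\cup\{j\}$. The difference $\boldsymbol y^{\mathcal B'}-\boldsymbol y^{\mathcal B}$ has the form of $\boldsymbol z_j$. Independence of the noises and the chain rule give

$$\begin{aligned}I(\boldsymbol S;\boldsymbol y^{\mathcal B}\mid\Theta_{j-1})+I(\boldsymbol S;\boldsymbol y^{\mathcal B'}\mid\Theta_{j-1})&\ge I(\boldsymbol S;\boldsymbol y^{\mathcal B},\boldsymbol y^{\mathcal B'}\mid\Theta_{j-1})\\&=I(\boldsymbol s_j;\boldsymbol y^{\mathcal B},\boldsymbol y^{\mathcal B'}\mid\Theta_{j-1})+I(\boldsymbol S;\boldsymbol y^{\mathcal B},\boldsymbol y^{\mathcal B'}\mid\Theta_j).\end{aligned}$$

The first term in the last line is bounded below by (25). The second is at least the mean of $I(\boldsymbol S;\boldsymbol y^{\mathcal B}\mid\Theta_j)$ and $I(\boldsymbol S;\boldsymbol y^{\mathcal B'}\mid\Theta_j)$. Averaging over the pairs yields

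$$2I_{j-1}\ge\ln\frac1{8D}+I_j.$$

Since $I_{J-1}\ge0$, iteration gives $I_0\ge(1-\epsilon)\ln\frac1{8D}$. Together with (24),

$$0\le(2-\epsilon)\ln(2PD)+(1-\epsilon)\ln\big(24Jd^{1-1/L}\big).$$

This is (11), because $(1-\epsilon)/(2-\epsilon)=\theta_J$. ∎
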